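# Minimax Rates for Estimating Least Squares Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the risk minimizer of a large convex function class can be estimated when the regression function may lie outside the class. The minimax squared $L^2$ error is $n^{-1/d}$ for Lipschitz functions in dimension $d\ge3$, and $n^{-2/d}$ for convex Lipschitz functions in dimension $d\ge5$, both up to a factor $\ln n$. These rates are polynomially slower than the well-specified ones, and least squares attains them. They follow from a general lower bound, which also yields the dependence of the rate on the size of the misspecification and on the smoothness of the regression function. Two further examples show that neither the entropy of the class nor the attainable excess risk determines the answer.

## 1 Introduction

This paper proves minimax lower bounds for estimating the $L^2$ projection of a regression function onto a convex class whose entropy grows like $\epsilon^{-p}$ with $p>2$. Least squares estimates the projection with squared error $O(n^{-1/p})$, whatever the regression function is. When the regression function belongs to the class, other estimators reach the faster rate $n^{-2/(p+2)}$. To our knowledge, it has remained open whether that improvement is possible without the assumption, even for Lipschitz or convex functions. Our main result (Theorem 1) shows that it is impossible whenever random signs move the projection as far as the entropy allows.

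We verify this condition for Lipschitz functions, functions with $k$ bounded derivatives, and convex functions, and obtain upper and lower bounds which match up to a factor $\ln n$ (Section 3). In particular, convex least squares is known to be polynomially suboptimal for $d\ge5$ under a correct model (Kur et al., 2024), but it is nearly minimax optimal as an estimator of the best convex approximation.

Below we define the problem (Section 1.1), review what earlier work says about it (Section 1.2), and describe the argument (Section 1.3). Section 2 states the general lower bound and checks its conditions. Section 3 derives the minimax rates, and Section 4 proves Theorem 1.

### 1.1 Estimating the projection

Let $\mu$ be a probability measure on a domain $\mathbb X$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $X\sim\mu$ and $\mathbb EY^2<\infty$. The *regression function* is $g(x)=\mathbb E[Y\mid X=x]$, and the *risk* of $f$ is $R(f)=\mathbb E(Y-f(X))^2$.

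Let $\mathcal H(\epsilon,\mathcal F)$ be the logarithm of the size of the smallest subset of $\mathcal F$ which covers $\mathcal F$ within $\epsilon$ in the supremum norm. A nonempty class $\mathcal F$ of measurable functions $\mathbb X\to[-1,1]$ is *admissible* with exponent $p>2$ if it is convex, closed in the supremum norm, and satisfies

$$\mathcal H(\epsilon,\mathcal F)\le A\epsilon^{-p},\qquad 0<\epsilon\le1,\tag{1}$$

for some $A\ge1$. Such a class is compact. The risk is minimized over it by the $L^2(\mu)$ projection of $g$, denoted by $\Pi g$.

The projection satisfies $\langle g-\Pi g,f-\Pi g\rangle\le0$ for all $f\in\mathcal F$. This has two standard consequences:

$$\|f-\Pi g\|^2\le R(f)-R(\Pi g),\qquad f\in\mathcal F,\tag{2}$$

$$\|\Pi(g+\xi)-\Pi g\|^2\le\langle\xi,\Pi(g+\xi)-\Pi g\rangle\le2\|\xi\|_{\mathcal F},\qquad \|\xi\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\langle\xi,f\rangle|.\tag{3}$$

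The left side of (2) is the *estimation error* of $f$, and the right side is its *excess risk*.

All our lower bounds hold in the Gaussian model $Y=g(X)+W$, where $W\sim\mathcal N(0,1)$ is independent of $X$ and $\mu$ is known. For a set $\mathcal G$ of regression functions in this model, define

$$M_n(\mathcal F,\mathcal G)=\inf_{\hat f}\,\sup_{g\in\mathcal G}\,\mathbb E\|\hat f-\Pi g\|^2 .$$

The estimator $\hat f$ may be randomized and need not take values in $\mathcal F$. The *well-specified* problem is the case $\mathcal G=\mathcal F$. Unnumbered constants $c,C>0$ may change between occurrences and never depend on $n$.

### 1.2 Limits of the existing bounds

Consider a concrete problem. Let $\mu$ be uniform on $[0,1]^d$ with $d\ge5$, let $\mathcal F$ consist of the convex $1$-Lipschitz functions bounded by $1$, and assume only that $g$ is bounded. Here $p=d/2$ (Bronshtein, 1976).

Chaining bounds the error of least squares by $O(n^{-2/d})$, the rate familiar from Birgé and Massart (1993). General bounds on the distance from least squares to $\Pi g$, valid without a correct model, were given by Lecué and Mendelson (2013) and Mendelson (2015). The available minimax lower bound is the well-specified one, $n^{-4/(d+4)}$. Kur et al. (2024) showed that least squares really has error $n^{-2/d}$, up to logarithms, even at convex $g$. Their result does not restrict other estimators.

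Several estimators do attain $n^{-4/(d+4)}$, exactly or up to logarithms (Yang and Barron, 1999; Balázs et al., 2015; Kur and Putterman, 2022), but these rates require $g\in\mathcal F$. For convex sub-Gaussian classes, Mendelson (2017) closed the analogous gap in favor of the entropy rate when $Y-f(X)$ is orthogonal to the span of the class for some member $f$. He also explains why his method, least squares on a net, does not extend to arbitrary targets.

Rakhlin et al. (2017) showed that misspecification can slow down the convergence of the *excess risk* when $p>2$. This gives no lower bound on $M_n$, because the left side of (2) can be much smaller than the right side (see Shamir, 2015). Proposition 7 below shows that even their minimax exponents can differ.

Supremum-norm upper bounds for misspecified Lipschitz least squares appear in the recent preprint arXiv:2612.09358. In density estimation, Barber and Samworth (2021) found that misspecification slows the estimation of log-concave projections. Their example relies on rare observations far from the bulk of the data, whereas our design and noise distributions are fixed and known.

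### 1.3 Outline of the technique

Least squares can be pulled away from the truth toward a part of the class which is better at fitting noise. If the same oscillations are placed in the regression function, the projection itself moves there. An estimator of $\Pi g$ must therefore decide whether such oscillations are present.

Oscillations cannot simply be switched on and off unnoticed, because their variance can be detected. We compare dense, small oscillations with sparse, larger spikes whose first $\Theta(\ln n)$ moments are the same. The sample cannot tell these apart. When $p>2$, however, sparse spikes have a much smaller $\|\cdot\|_{\mathcal F}$ norm than dense oscillations of equal variance, so by (3) they hardly move the projection.

Moment matching is a classical tool for scalar functionals (Lepski et al., 1999; Cai and Low, 2011), including distances dual to smoothness classes (Liang, 2019; Niles-Weed and Rigollet, 2022). Our priors adapt the Chebyshev construction and change of measure of Wu and Yang (2019). To show that dense oscillations move the projection, we place a rigid member of the class close to a flexible one. That idea comes from the analysis of least squares by Kur et al. (2024), which builds on Chatterjee (2014). Here it is implemented by integration by parts.

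## 2 Estimation error lower bound

Throughout, $\sigma_1,\sigma_2,\dots$ denote independent uniform signs. Our general result is the following.

**Theorem 1.** *Let $\mathcal F$ be admissible with exponent $p$. For every $\kappa\in(0,1]$ there is $K=K(\kappa,A,p)\ge1$ with the following property. Let $n\ge3$, $N\in\mathbb N$, $a>0$ and $g_0\in L^2(\mu)$. Put $b=Ka\ln n$ and $g_\theta=g_0+\sum_{j=1}^N\theta_j\phi_j$, and assume that*

- *$(C_1)$ the functions $\phi_j$ satisfy $|\phi_j|\le1$ and vanish outside pairwise disjoint sets $S_j$ with $\mu(S_j)\le1/N$;*
- *$(C_2)$ $b\le1$ and $nb^2\le N\le n^2$;*
- *$(C_3)$ $\|\Pi g_{a\sigma}-\Pi g_0\|^2\ge\kappa aN^{-1/p}$ with probability at least $3/4$.*

*Then for every estimator $\hat f$ there is $\theta\in[-b,b]^N$ such that, in the Gaussian model with regression function $g_\theta$,*

$$\mathbb P\Big\{\|\hat f-\Pi g_\theta\|^2\ge\frac{\kappa}{16}\,aN^{-1/p}\Big\}\ge\frac14 .$$

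The proof is given in Section 4.

Only $(C_3)$ concerns the geometry of the class. To interpret it, let $\mu$ be uniform on $N$ points, let the $\phi_j$ be their indicators, and take $g_0\in\mathcal F$. Then $\Pi g_{a\sigma}$ is the fixed design least squares estimate of $g_0$ under noise $\pm a$. By (3) and Lemma 10, its expected squared error is $O(aN^{-1/p})$, and $(C_3)$ says that this bound is attained. Thus the theorem turns the failure of one estimator on a well-specified problem into a lower bound for all estimators on a misspecified one.

### 2.1 Classes with a derivative constraint

Let $\mu$ be uniform on $[0,1]^d$. Write $\|u\|_{C^k}$ for the largest supremum norm of a partial derivative of $u$ of order at most $k$.

For an integer $1\le k<d/2$, we say that $\mathcal F$ has *order $k$* if it is admissible with exponent $p=d/k$ and there are a smooth function $f^\circ$ on $[0,1]^d$ and constants $\lambda,\eta>0$ such that

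- $(D_1)$ every $f\in\mathcal F$ satisfies $\partial_1^k(f-f^\circ)\ge-\lambda$ on $(0,1)^d$ in the sense of distributions;
- $(D_2)$ $f^\circ+u\in\mathcal F$ for every smooth $u$ with $\|u\|_{C^k}\le\eta$;
- $(D_3)$ $f^\circ+u\in\mathcal F$ for every smooth $u$ which depends only on $x_1$ and satisfies $\|u\|_{C^{k-1}}\le\eta$ and $|\partial_1^ku|\le\lambda$.

The following classes, all restricted to $|f|\le1$, are examples.

| Class | $k$ | Dimension | $f^\circ$ | $\lambda$ | $\eta$ |
|---|---|---|---|---|---|
| $L$-Lipschitz | $1$ | $d\ge3$ | $0$ | $L$ | $\min\{1,L/\sqrt d\}$ |
| Weak derivatives up to order $k$ bounded by $1$ | $k$ | $d>2k$ | $0$ | $1$ | $1$ |
| Convex and $L$-Lipschitz | $2$ | $d\ge5$ | $\frac\lambda2\sum_ix_i^2$ | $\min\{1,L\}/(2d)$ | $\lambda/d$ |

Conditions $(D_1)$–$(D_3)$ follow directly from these choices. The entropy bound (1) is due to Kolmogorov and Tikhomirov (1959) for the first two rows, and to Bronshtein (1976) for the third.

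The next lemma supplies $(C_1)$ and $(C_3)$ for every such class. For $s=1/m$ with $m\in\mathbb N$, divide the cube into $N=m^d$ cells $z_j+[0,s)^d$. Note that $N^{-1/p}=s^k$.

**Lemma 2.** *Let $\mathcal F$ have order $k$. There are constants $\kappa\in(0,1]$ and $C_0\ge1$, and a function $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$, for which the following holds. If $C_0s^k\le a\le1$, then there are $g_0\in\mathcal F$ with $\|g_0\|_{C^k}\le C_0$, and functions $\phi_j$ each equal to zero or to $\phi((\cdot-z_j)/s)$, such that*

$$\|\Pi g_{a\sigma}-g_0\|^2\ge\kappa as^k\qquad\text{for every }\sigma\in\{-1,1\}^N .$$

*Proof.* We use a second length scale $\rho$ with $27s\le\rho\le\rho_0$, where $\rho_0\le1/8$ is a small constant. Its value is chosen at the end. No constant below depends on $a$, $s$ or $\rho$.

*The center.* Take a smooth $1$-periodic function with mean zero and values in $[-1,1]$ which equals $-1$ on $[0,1/3]$. Let $u_0$ be a periodic $k$-th antiderivative of it, and set

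$$g_0(x)=f^\circ(x)+\lambda\rho^ku_0(x_1/\rho).$$

For small $\rho_0$, condition $(D_3)$ gives $g_0\in\mathcal F$. The norm $\|g_0\|_{C^k}$ is bounded uniformly in $\rho$.

*The bumps.* Let $E$ be the set of $x\in[1/4,3/4]^d$ for which the fractional part of $x_1/\rho$ lies in $[1/9,2/9]$. Let $J$ index the cells contained in $E$. The interval $[1/4,3/4]$ contains at least $1/(4\rho)$ full periods, and an interval of length $\rho/9$ contains at least $\rho/(27s)$ grid intervals. Each other coordinate has at least $1/(4s)$ grid intervals available. Hence $|J|\ge N/(108\cdot4^{d-1})$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, scaled so that both $\psi$ and $\phi=\partial_1^k\psi$ are bounded by $1$. Compact support ensures $\phi\ne0$. For $j\in J$, put $\psi_j=\psi((\cdot-z_j)/s)$ and $\phi_j=\phi((\cdot-z_j)/s)=s^k\partial_1^k\psi_j$. Put $\phi_j=0$ otherwise. Fix the signs and write $\xi=a\sum_j\sigma_j\phi_j$.

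*Functions near $g_0$ cannot fit $\xi$.* For $f\in\mathcal F$, the distribution $\nu_f=\partial_1^k(f-f^\circ)+\lambda$ is nonnegative by $(D_1)$, so it is a measure. Since $\int\psi_j=0$, integration by parts gives

$$\langle\phi_j,f-f^\circ\rangle=(-s)^k\int\psi_j\,d\nu_f,\qquad j\in J.$$

Therefore $\langle\xi,f-f^\circ\rangle\le as^k\nu_f(E)$.

Let $\chi\in C_c^\infty((0,1)^d)$ be nonnegative and equal to $1$ on $[1/4,3/4]^d$. Let $\omega_0\ge0$ be smooth and $1$-periodic, equal to $1$ on $[1/9,2/9]$ and to $0$ on $[1/3,1]$. The function $\omega(x)=\chi(x)\omega_0(x_1/\rho)$ dominates the indicator of $E$ and satisfies $|\partial_1^k\omega|\le C_1\rho^{-k}$. Also, $\nu_{g_0}$ has density zero wherever $\omega\ne0$. It follows that

$$\nu_f(E)\le\int\omega\,d(\nu_f-\nu_{g_0})=(-1)^k\langle\partial_1^k\omega,f-g_0\rangle .$$

Consequently,

$$\langle\xi,f-f^\circ\rangle\le C_1as^k\rho^{-k}\|f-g_0\|,\qquad f\in\mathcal F.\tag{4}$$

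*A function near $f^\circ$ does fit $\xi$.* With $c_1=\eta/\|\phi\|_{C^k}$, condition $(D_2)$ shows that $f_\sigma=f^\circ+c_1s^k\sum_j\sigma_j\phi_j$ belongs to $\mathcal F$. By the bound on $|J|$ and by $s\le\rho$,

$$\langle\xi,f_\sigma-f^\circ\rangle=c_1as^k\|\phi\|^2\frac{|J|}N\ge c_2as^k,\qquad\|f_\sigma-g_0\|\le C_2\rho^k.\tag{5}$$

*Comparison.* The projection $\Pi(g_0+\xi)$ maximizes $2\langle\xi,f-f^\circ\rangle-\|f-g_0\|^2$ over $\mathcal F$. Comparing it with $f_\sigma$ and using (4) and (5), we get

$$2C_1as^k\rho^{-k}\|\Pi(g_0+\xi)-g_0\|\ge2c_2as^k-C_2^2\rho^{2k}.$$

Define $\rho$ by $C_2^2\rho^{2k}=c_2as^k$. The hypothesis implies $C_0s^{2k}\le as^k\le1/C_0$, so $27s\le\rho\le\rho_0$ when $C_0$ is large enough. Then $\|\Pi(g_0+\xi)-g_0\|\ge c_2\rho^k/(2C_1)$, and squaring completes the proof. ∎

## 3 Lipschitz, smooth and convex regression

We now combine Theorem 1 and Lemma 2 with upper bounds. These use standard arguments, which are given in the appendix.

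**Lemma 3.** *Let $\mathcal F$ be admissible with exponent $p$, let $\mu$ be arbitrary, and suppose that $\mathbb EY^2\le B^2$. The following hold with $C=C(A,p,B)$.*

*(a) The least squares estimator over $\mathcal F$ satisfies $\mathbb E\|\hat f-\Pi g\|^2\le Cn^{-1/p}$.*

*(b) If $\|g-\Pi g\|\le\Delta$ with $n^{-1/(p+2)}\le\Delta\le1$, then least squares over a suitable $(n\Delta^2)^{-1/p}$-cover of $\mathcal F$ satisfies*

$$\mathbb E\|\hat f-\Pi g\|^2\le C\Delta^{1-2/p}n^{-1/p}.$$

*(c) The bound in (b) is also attainable if $\mu$ is known and we are given a function $\tilde g$, independent of the sample, with $\mathbb E\|\tilde g-g\|^2\le B^2\Delta^2$ and $n^{-1/2}\le\Delta\le1$.*

### 3.1 Bounded misspecification

Let $\mathcal G_\Delta$ be the set of functions $g$ with $\|g-f\|_\infty\le\Delta$ for some $f\in\mathcal F$.

**Theorem 4.** *Let $\mathcal F$ have order $k$. There are $c,C,n_0$, depending only on $\mathcal F$, such that for all $n\ge n_0$ and $\Delta\in[0,1]$,*

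$$c\Big(n^{-\frac{2k}{2k+d}}+\frac{\Delta^{1-\frac{2k}d}\,n^{-\frac kd}}{\ln n}\Big)\le M_n(\mathcal F,\mathcal G_\Delta)\le C\Big(n^{-\frac{2k}{2k+d}}+\Delta^{1-\frac{2k}d}\,n^{-\frac kd}\Big).$$

*Proof.* Recall that $p=d/k$. The upper bound is Lemma 3(b) with $\Delta$ replaced by $\max\{\Delta,n^{-1/(p+2)}\}$.

By $(D_2)$, the class contains a translate of a $C^k$ ball of smooth functions. The classical well-specified bound for such a ball (Stone, 1982; Tsybakov, 2009, Chapter 2) gives $M_n(\mathcal F,\mathcal G_\Delta)\ge cn^{-2/(p+2)}$. It remains to obtain the second term.

Take $\kappa$ and $C_0$ from Lemma 2, and $K$ from Theorem 1. First suppose that $\Delta^{1+2/p}<C_0Kn^{-1/p}\ln n$. Then

$$\frac{\Delta^{1-2/p}n^{-1/p}}{\ln n}\le C\,\frac{(n^{-1/p}\ln n)^{\frac{p-2}{p+2}}\,n^{-1/p}}{\ln n}\le Cn^{-\frac2{p+2}},$$

so the well-specified bound suffices.

Otherwise $n\Delta^2\ge1$. Choose $m=\lceil(n\Delta^2)^{1/d}\rceil$ and $a=\Delta/(K\ln n)$. Then $b=\Delta$ and $nb^2\le N\le2^dnb^2$, so $(C_2)$ holds for $n\ge2^d$. Moreover,

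$$\frac a{s^k}\ge\frac{\Delta^{1+2/p}n^{1/p}}{K\ln n}\ge C_0,$$

so Lemma 2 provides $(C_1)$ and $(C_3)$. Every $g_\theta$ with $\theta\in[-b,b]^N$ lies in $\mathcal G_\Delta$. Theorem 1 now gives

$$M_n(\mathcal F,\mathcal G_\Delta)\ge\frac\kappa{64}aN^{-1/p}\ge c\,\frac{\Delta^{1-2/p}n^{-1/p}}{\ln n}.\qquad∎$$

Taking $\Delta=1$ and using Lemma 3(a) resolves the problem of Section 1.2.

**Corollary 5.** *Let $\mathcal F$ have order $k$, let $\mathcal G=\{g:\|g\|_\infty\le2\}$, and let $\hat f_{\rm LS}$ be the least squares estimator over $\mathcal F$. For $n\ge n_0$,*

$$\frac{c\,n^{-k/d}}{\ln n}\le M_n(\mathcal F,\mathcal G)\le\sup_{g\in\mathcal G}\mathbb E\|\hat f_{\rm LS}-\Pi g\|^2\le Cn^{-k/d}.$$

Theorem 4 also locates the point at which the classical rate is lost. Up to logarithms, this happens as soon as $\Delta$ exceeds $n^{-k/(2k+d)}$, the accuracy attainable under a correct model.

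### 3.2 Smooth regression functions

The slowdown persists when $g$ has any smoothness below $k$. For $\gamma>0$, put $\ell=\lceil\gamma\rceil-1$. Let $\mathcal G^\gamma_B$ contain the functions whose partial derivatives up to order $\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $B$.

**Theorem 6.** *Let $\mathcal F$ have order $k$, let $0<\gamma<k$, and let $B$ be a sufficiently large constant depending on $\mathcal F$ and $\gamma$. For all large $n$,*

$$\frac c{\ln n}\,n^{-\frac{\gamma+k}{2\gamma+d}}\le M_n(\mathcal F,\mathcal G_B^\gamma)\le Cn^{-\frac{\gamma+k}{2\gamma+d}}.$$

*Proof.* Choose $m=\lceil n^{1/(2\gamma+d)}\rceil$ and $a=s^\gamma/(K\ln n)$, so that $b=s^\gamma$ and $nb^2\le N$. For large $n$ we have $N\le n^2$, and also $a\ge C_0s^k$ because $\gamma<k$. Hence Lemma 2 and Theorem 1 apply.

If $|\theta_j|\le s^\gamma$, the derivatives of $\sum_j\theta_j\phi_j$ of order $i\le\ell+1$ are bounded by $Cs^{\gamma-i}$. Together with $\|g_0\|_{C^k}\le C_0$, this gives $g_\theta\in\mathcal G_B^\gamma$ for large enough $B$. The resulting lower bound is $\kappa s^{\gamma+k}/(64K\ln n)$, as claimed.

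For the upper bound, take an orthonormal basis $(e_i)$ of the piecewise polynomials of degree at most $\ell$ on the same grid. On half of the sample, estimate each $\langle g,e_i\rangle$ by the average of $Ye_i(X)$. The resulting function $\tilde g$ has squared bias $O(s^{2\gamma})$ and variance $O(s^{-d}/n)$. Apply Lemma 3(c) to the other half with $\Delta=n^{-\gamma/(2\gamma+d)}$, and note that $\Delta^{1-2k/d}n^{-k/d}=n^{-(\gamma+k)/(2\gamma+d)}$. ∎

For example, when $d\ge5$, the best convex Lipschitz approximation to a Lipschitz regression function has minimax rate $n^{-3/(d+2)}$, up to a factor $\ln n$. This is strictly faster than the rate $n^{-2/(d+2)}$ for estimating $g$, and strictly slower than the rate $n^{-4/(d+4)}$ for convex $g$. The exponent in Theorem 6 is the one known for estimation in norms dual to smoothness classes (see Liang, 2019).

### 3.3 Entropy does not determine the rate

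The next result shows that Theorem 1 needs some condition beyond entropy. It also shows that the worst case over admissible classes is exactly $n^{-1/p}$, with no logarithmic gap.

**Proposition 7.** *Let $p>2$, let $\mu$ be uniform on $[0,1]$, and let $\mathcal G=\{g:\|g\|_\infty\le1\}$. There are classes $\mathcal F_{\rm cone}\subset\mathcal F_{\rm box}$, both admissible with exponent $p$, such that for all large $n$:*

*(a) $M_n(\mathcal F_{\rm box},\mathcal G)\le Cn^{-2/(p+2)}$, although every estimator with values in $\mathcal F_{\rm box}$ has expected excess risk at least $cn^{-1/p}$ for some $g\in\mathcal G$;*

*(b) $cn^{-1/p}\le M_n(\mathcal F_{\rm cone},\mathcal G)\le Cn^{-1/p}$.*

*Proof.* For $l\ge1$, put $N_l=4^l$ and $h_l=N_l^{-1/p}$. Let $\phi_{l,1},\dots,\phi_{l,N_l}$ be the Haar functions of the dyadic intervals of length $1/N_l$, scaled to take the values $\pm1$ on their supports. Let $e_l$ be the sum of the corresponding functions for length $1/(2N_l)$. All the $e_l$ and $\phi_{l,j}$ are mutually orthogonal. Define

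$$f_{l,t,v}=c_0\Big(t\sqrt{h_l}\,e_l+h_l\sum_jv_j\phi_{l,j}\Big),\qquad c_0=\Big(\sum_{l\ge1}(\sqrt{h_l}+h_l)\Big)^{-1}\le1 .$$

The class $\mathcal F_{\rm box}$ consists of the sums $\sum_lf_{l,t_l,v_l}$ with $t_l\in[0,1]$ and $v_l\in[-1,1]^{N_l}$. The class $\mathcal F_{\rm cone}$ also requires $v_l\in t_l\operatorname{conv}(V_l)$, for lists $V_l$ of sign vectors chosen below. Both classes are convex, compact and bounded by $1$.

To check (1), let $L\ge1$ be minimal with $h_L\le\epsilon$. Drop $v_l$ for $l>L$ and $t_l$ for $l>2L$. Round the remaining $t_l$ to precision $\epsilon$, and the remaining entries of $v_l$ to precision $8^{-(L-l)}$. The uniform error is $O(\epsilon)$, and the logarithm of the number of outcomes is

$$O\Big(L\ln(2/\epsilon)+\sum_{l\le L}4^l(L-l+1)\Big)=O(\epsilon^{-p}).$$

Doubling the radius gives an internal cover of either class.

*(a)* Projection onto $\mathcal F_{\rm box}$ clips each orthonormal coefficient of $g$ to an interval. The empirical coefficients have variance at most $2/n$. Clipping them therefore gives expected squared error at most

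$$C\sum_l\big(\min\{h_l,1/n\}+\min\{h_l^2,N_l/n\}\big)\le Cn^{-2/(p+2)}.$$

For the excess risk, choose $l$ with $2n\le N_l<8n$ and take $g=\sum_j\sigma_j\phi_{l,j}$. The excess risk of a member of the box is a sum of nonnegative terms, one per coordinate. At least $N_l/2$ cells contain no observation. On such a cell the sign is independent of the data, so an estimated coefficient $z$ of $\phi_{l,j}$ contributes on average

$$\frac{1+z^2-(1-c_0h_l)^2}{N_l}\ge\frac{c_0h_l}{N_l}.$$

Summing over these cells proves the claim.

*(b)* The upper bound is Lemma 3(a). For the lower bound, fix $l$, write $N=N_l$ and $h=h_l$, and put $a=\min\{c_0,1/16\}$. For a sign vector $v$, let $g_v=a\sum_jv_j\phi_{l,j}$.

We choose $V_l$ by soft covering (Wyner, 1975). Let $\Lambda_v$ be the likelihood ratio of $N$ observations under $g_v$ against $g=0$. Since $g_v^2=a^2$, we have $\mathbb E_0\Lambda_v^2=e^{Na^2}$. Draw $M=\lceil16e^{Na^2}\rceil$ independent uniform sign vectors $v^{(i)}$. By the Cauchy–Schwarz inequality,

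$$\mathbb E\,\mathbb E_0\Big|\frac1M\sum_i\Lambda_{v^{(i)}}-2^{-N}\sum_v\Lambda_v\Big|\le\sqrt{e^{Na^2}/M}\le\frac14 .$$

Fix a realization $V_l$ for which the inner expectation is at most $1/4$. For any $n\le N$, the sample laws under a uniform $v\in V_l$ and a uniform $v\in\{-1,1\}^N$ are then within $1/8$ in total variation.

The projection $\Pi g_v$ has only an $l$-th component. Put $r(v)=\max\{0,\max_{u\in V_l}u^\top v/N\}\le1$. Every allowed $l$-th component $f=f_{l,t,u}$ satisfies

$$\langle g_v,f\rangle\le c_0aht\,r(v)\le a\sqrt h\,r(v)\,\|f\|.\tag{6}$$

As $0\in\mathcal F_{\rm cone}$, we have $\|\Pi g_v\|^2\le\langle g_v,\Pi g_v\rangle$, and thus $\|\Pi g_v\|\le a\sqrt h\,r(v)$. For a uniform sign vector, Hoeffding's inequality gives $\mathbb P\{r(v)>1/8\}\le Me^{-N/128}\le17e^{-N/256}$. So for large $N$, we have $\|\Pi g_v\|\le a\sqrt h/8$ with probability at least $7/8$.

For $v\in V_l$, take $t=a/(2c_0)$ and $f=f_{l,t,tv}$. Then $2\langle g_v,f\rangle-\|f\|^2\ge a^2h/2$. The projection maximizes this expression, so (6) gives $\|\Pi g_v\|\ge a\sqrt h/4$.

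Now choose $l$ with $n\le N<4n$, and test between the two priors by comparing $\|\hat f\|$ with $3a\sqrt h/16$. The two error probabilities sum to at least $7/8$. Hence, under one of the priors, $\|\hat f-\Pi g_v\|\ge a\sqrt h/16$ with probability at least $3/8$. ∎

## 4 Proof of the lower bound

This section proves Theorem 1. We put two product priors on $\theta$, show that they lead to separated projections, and show that the sample laws are close. The two facts about moment matching which we need, Lemmas 8 and 9, are proved in Section 4.1.

Put $\delta^2=\kappa aN^{-1/p}$ and $D=\lceil17\ln n\rceil\le18\ln n$. Let $\tau\in(0,1/3]$ be a constant fixed below, and set $K=36/\tau$. Take $U$ and $V$ from Lemma 8. Let $U_j,V_j$ be independent copies of them, also independent of the signs. The priors are

$$H_0:\ \theta_j=\sigma_jU_j,\qquad\qquad H_1:\ \theta_j=\sigma_j(a+V_j).$$

Both are supported on $[-b,b]^N$, because $2Da/\tau\le b$. Their coordinates have equal moments up to order $2D$.

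**The projections are separated.** Let $\xi=\sum_j\sigma_jT_j\phi_j$, where $(T_j)$ is either $(U_j)$ or $(V_j)$. By $(C_1)$, the map $f\mapsto NT_j\langle\phi_j,f\rangle$ is bounded by $T_j$ on $\mathcal F$ and is $T_j$-Lipschitz in the supremum norm. Apply Lemma 10 conditionally on $(T_j)$, and then use Jensen's inequality and Lemma 8. For every $\epsilon\in(0,1]$, this gives

$$\mathbb E\|\xi\|_{\mathcal F}\le8\tau a\epsilon+Ca\,\epsilon^{1-p/2}/\sqrt N .$$

The choice $\epsilon=(\tau^2N)^{-1/p}$ yields

$$\mathbb E\|\xi\|_{\mathcal F}\le C_3\tau^{1-2/p}aN^{-1/p},\qquad C_3=C_3(A,p)\ge8.\tag{7}$$

If that $\epsilon$ exceeds $1$, then (7) follows instead from the trivial bound $\mathbb E\|\xi\|_{\mathcal F}\le8\tau a$.

Since $p>2$, we can fix $\tau$ so that $32C_3\tau^{1-2/p}/\kappa\le1/20$. By Markov's inequality, $2\|\xi\|_{\mathcal F}\le\delta^2/16$ with probability at least $19/20$.

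Under $H_0$ we have $g_\theta=g_0+\xi$. Under $H_1$ we have $g_\theta=g_{a\sigma}+\xi$. Using (3) in both cases, and also $(C_3)$ and the triangle inequality in the second, we obtain

$$\mathbb P_0\{\|\Pi g_\theta-\Pi g_0\|>\delta/4\}\le\frac1{20},\qquad\mathbb P_1\{\|\Pi g_\theta-\Pi g_0\|<3\delta/4\}\le\frac14+\frac1{20}.\tag{8}$$

**The sample laws are close.** Put $q_j=\sum_{i=1}^n\phi_j(X_i)^2$ and $t=6\ln(n)/b^2$. The variable $q_j$ is at most the number of design points in $S_j$, which is binomial with mean at most $n/N$. By $(C_2)$, we have $t\ge6n/N$ and $t\ge6\ln n$. The Chernoff bound gives

$$\mathbb P\{q_j\ge t\}\le\Big(\frac{en}{Nt}\Big)^t\le2^{-t}\le n^{-4}.$$

Thus, outside an event of probability at most $n^{-2}$, all $j$ satisfy $q_jb^2\le6\ln n$. The design has the same law under both priors.

Condition on such a design. The vectors $(\phi_j(X_i))_{i\le n}$ are orthogonal. An orthogonal transformation therefore maps $(Y_i-g_0(X_i))_{i\le n}$ to coordinates $Z_j\sim\mathcal N(\sqrt{q_j}\,\theta_j,1)$, one for each $q_j>0$, and further coordinates which are pure noise. These coordinates are independent under either prior. By Lemma 9, the two laws of $Z_j$ have total variation distance at most

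$$\Big(\sum_{i>2D}\frac{(6\ln n)^i}{i!}\Big)^{1/2}\le\Big(\sum_{i>2D}2^{-i}\Big)^{1/2}=2^{-D}\le n^{-11}.$$

Here we used $i!\ge(i/e)^i$ and $2D\ge12e\ln n$. Summing over $j$, the two laws of the whole sample are within $n^{-2}+n^{-9}\le3/20$ in total variation.

**Reduction to testing.** Let $\mathcal E$ be the event $\|\hat f-\Pi g_0\|\ge\delta/2$. The last bound gives $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge17/20$. Outside the exceptional events in (8), both $\mathcal E$ under $H_0$ and $\mathcal E^c$ under $H_1$ imply $\|\hat f-\Pi g_\theta\|\ge\delta/4$. Hence

$$\sum_{i\in\{0,1\}}\mathbb P_i\{\|\hat f-\Pi g_\theta\|\ge\delta/4\}\ge\frac{17}{20}-\frac1{20}-\frac6{20}=\frac12 .$$

One of the two terms is at least $1/4$, and so the same holds for some fixed $\theta$ in the support of that prior. ∎

### 4.1 Moment matching

The first lemma says that a constant amplitude $a$, after a rare modification, has the same even moments as a variable which is usually zero.

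**Lemma 8.** *Let $D\in\mathbb N$, $a>0$ and $0<\tau\le1/3$. There are nonnegative random variables $U,V$ with $U\le2Da/\tau$ and $a+V\le2Da/\tau$ such that*

$$\mathbb EU^{2i}=\mathbb E(a+V)^{2i}\quad(1\le i\le D),\qquad\mathbb EU,\ \mathbb EV\le8\tau a,\qquad\mathbb EU^2,\ \mathbb EV^2\le8a^2 .$$

*Proof.* Put $r=1/(2D)$. By scaling, we may assume $a=\tau r$, so the variables have to be bounded by $1$.

The map $y\mapsto(1+r^2-2y)/(1-r^2)$ sends $[r^2,1]$ onto $[-1,1]$. Let $y_0,\dots,y_D$ be the preimages of the extremal points of the Chebyshev polynomial $T_D$, and let $x_*>1$ be the image of $a^2$. Let $w_l$ be the value at $a^2$ of the Lagrange basis polynomial for the node $y_l$. Then

$$\sum_lw_ly_l^{\,i}=a^{2i},\qquad0\le i\le D.\tag{9}$$

Since $a^2$ lies outside $[r^2,1]$, the $w_l$ alternate in sign, as do the values $\pm1$ of $T_D$ at the nodes. Interpolating $T_D$ and using $x_*\le(1+r^2)/(1-r^2)$, we get

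$$\sum_l|w_l|=T_D(x_*)\le\Big(x_*+\sqrt{x_*^2-1}\Big)^D\le\Big(\frac{1+r}{1-r}\Big)^D\le e^2<8 .$$

Set $\pi_l=|w_l|a^2/y_l$. As $y_l\ge r^2$, we have

$$\sum_l\pi_l\le8\tau^2\le1,\qquad\sum_l\pi_l\sqrt{y_l}\le8\tau a,\qquad\sum_l\pi_ly_l\le8a^2.\tag{10}$$

Put $Z=1+\sum_{l:w_l<0}\pi_l$, and define the variables as follows.

- $U$ equals $\sqrt{y_l}$ with probability $\pi_l/Z$ for each $l$ with $w_l>0$, and equals $0$ otherwise.
- $a+V$ equals $\sqrt{y_l}$ with probability $\pi_l/Z$ for each $l$ with $w_l<0$, and equals $a$ with the remaining probability $1/Z$.

The bounds on the first two moments follow from (10). For $1\le i\le D$, equation (9) gives

$$Z\big(\mathbb E(a+V)^{2i}-\mathbb EU^{2i}\big)=a^{2i}-a^2\sum_lw_ly_l^{\,i-1}=0.\qquad∎$$

The second lemma is the usual comparison of Gaussian mixtures (compare Cai and Low, 2011).

**Lemma 9.** *Let $\zeta_0,\zeta_1$ take values in $[-\beta,\beta]$ and have equal moments up to order $2D$. If $W\sim\mathcal N(0,1)$ is independent of them, the laws of $\zeta_0+W$ and $\zeta_1+W$ have total variation distance at most $(\sum_{i>2D}\beta^{2i}/i!)^{1/2}$.*

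*Proof.* The density of $\mathcal N(u,1)$ with respect to $\mathcal N(0,1)$ is $\sum_iu^i\mathrm{He}_i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal under $\mathcal N(0,1)$ with squared norms $i!$. The difference of the two mixture densities thus has squared $L^2$ norm

$$\sum_i\frac{(\mathbb E\zeta_0^i-\mathbb E\zeta_1^i)^2}{i!}\le4\sum_{i>2D}\frac{\beta^{2i}}{i!}.$$

The total variation distance is half of its $L^1$ norm, hence at most half of its $L^2$ norm. ∎

## 5 Conclusion

We have determined, up to a factor $\ln n$, the minimax error for estimating the projection onto Lipschitz, $k$-smooth and convex classes when $d>2k$. Without a model assumption, no estimator improves on least squares by more than that factor. Larger improvements become possible when the misspecification is small or the regression function is smooth, and Theorems 4 and 6 quantify them.

Two questions are not answered here. The first is the exact logarithmic factor for these classes, since Proposition 7 removes it only for a specially built class. The second is the rate for Hölder balls of non-integer smoothness. They do not satisfy $(D_1)$, and Proposition 7 shows that an entropy bound alone cannot supply the answer.

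## Appendix: Chaining and the upper bounds

For $i\ge0$, fix a $2^{-i}$-cover $\mathcal F_i\subseteq\mathcal F$ with $\ln|\mathcal F_i|\le A2^{ip}$. For $\epsilon\in(0,1]$, let $\mathcal F[\epsilon]=\mathcal F_m$, where $2^{-m}\le\epsilon<2^{1-m}$. We use the following form of Dudley's chaining bound.

**Lemma 10.** *Suppose that the maps $\Phi_j:\mathcal F\to\mathbb R$ satisfy $|\Phi_j(f)|\le w_j$ and $|\Phi_j(f)-\Phi_j(f')|\le w_j\|f-f'\|_\infty$ for $j\le N$. Put*

$$S(f)=\frac1N\sum_j\sigma_j\Phi_j(f),\qquad\bar w_1=\frac1N\sum_jw_j,\qquad\bar w_2^2=\frac1N\sum_jw_j^2 .$$

*Then, with $C=C(A,p)$,*

$$\mathbb E\max_{\mathcal F[\epsilon]}|S|\le\frac{C\bar w_2\,\epsilon^{1-p/2}}{\sqrt N},\qquad\mathbb E\sup_{\mathcal F}|S|\le\bar w_1\epsilon+\frac{C\bar w_2\,\epsilon^{1-p/2}}{\sqrt N}.$$

*Proof.* Link each $f\in\mathcal F_i$ to a nearest point $f'\in\mathcal F_{i-1}$. Then

$$\max_{\mathcal F_m}|S|\le\max_{\mathcal F_0}|S|+\sum_{i=1}^m\max_{f\in\mathcal F_i}|S(f)-S(f')|.$$

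The $i$-th maximum, including $i=0$, involves $|\mathcal F_i|$ sub-Gaussian variables with parameter at most $2^{1-i}\bar w_2/\sqrt N$. Its expectation is at most $2^{1-i}\bar w_2\sqrt{2(\ln2+A2^{ip})/N}$. Since $p>2$, the sum is bounded by a constant times its last term. This proves the first claim. The second follows from $|S(f)-S(f')|\le\bar w_1\|f-f'\|_\infty$. ∎

*Proof of Lemma 3.* Write $P_n$ for the sample average and $P$ for the expectation over $(X,Y)$. Least squares minimizes $P_nQ_f$, where $Q_f=f(X)^2-2Yf(X)$. As a function of $f$, this loss satisfies the hypotheses of Lemma 10 with weight $2+2|Y|$. By symmetrization and Jensen's inequality,

$$\mathbb E\max_{\mathcal F[\epsilon]}|(P_n-P)Q_f|\le\frac{C\epsilon^{1-p/2}}{\sqrt n},\qquad\mathbb E\sup_{\mathcal F}|(P_n-P)Q_f|\le C\epsilon+\frac{C\epsilon^{1-p/2}}{\sqrt n}.\tag{11}$$

*(a)* The excess risk of least squares is at most $2\sup_{\mathcal F}|(P_n-P)Q_f|$. Use (11) with $\epsilon=n^{-1/p}$, and then (2).

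*(b)* Put $\epsilon=(n\Delta^2)^{-1/p}$, so that $\epsilon\le\Delta$ and $\epsilon^{1-p/2}/\sqrt n=\epsilon\Delta$. A point of $\mathcal F[\epsilon]$ nearest to $\Pi g$ has excess risk at most $\epsilon^2+2\epsilon\Delta$. By (11), least squares over $\mathcal F[\epsilon]$ has expected excess risk at most $C\epsilon\Delta=C\Delta^{1-2/p}n^{-1/p}$. Apply (2).

*(c)* Again put $\epsilon=(n\Delta^2)^{-1/p}\le1$, and let $f_\epsilon\in\mathcal F[\epsilon]$ be a nearest point to $f$ in the supremum norm. Define

$$\mathcal L(f)=\langle\tilde g,f\rangle+P_n\big[(Y-\tilde g(X))f_\epsilon(X)\big].$$

Its error as an estimate of $\langle g,f\rangle$ is

$$\mathcal L(f)-\langle g,f\rangle=\langle\tilde g-g,f-f_\epsilon\rangle+(P_n-P)\big[(Y-\tilde g(X))f_\epsilon(X)\big].$$

The first term is at most $\epsilon\|\tilde g-g\|$ in absolute value. For the second, condition on $\tilde g$, symmetrize, and apply Lemma 10 with weights $|Y_i-\tilde g(X_i)|$. As $\mathbb E(Y-\tilde g(X))^2\le4B^2$, we obtain

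$$\mathbb E\sup_{f\in\mathcal F}|\mathcal L(f)-\langle g,f\rangle|\le C\epsilon\Delta .$$

Let $\hat f$ minimize $\|f\|^2-2\mathcal L(f)$ over $\mathcal F$ up to an error $\epsilon\Delta$. Its excess risk is at most four times this supremum plus $\epsilon\Delta$, and (2) completes the proof. ∎

## References

- G. Balázs, A. György and C. Szepesvári (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- R. F. Barber and R. J. Samworth (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli*.
- L. Birgé and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*.
- E. M. Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*.
- T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
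- S. Chatterjee (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*.
- A. N. Kolmogorov and V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*.
- G. Kur, F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*.
- G. Kur and E. Putterman (2022). An efficient minimax optimal estimator for multivariate convex regression. *COLT*.
- G. Lecué and S. Mendelson (2013). Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- T. Liang (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv preprint.
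- S. Mendelson (2015). Learning without concentration. *Journal of the ACM*.
- S. Mendelson (2017). "Local" vs. "global" parameters: breaking the Gaussian complexity barrier. *Annals of Statistics*.
- J. Niles-Weed and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- A. Rakhlin, K. Sridharan and A. B. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*.
- O. Shamir (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*.
- C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*.
- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* (2026). arXiv:2612.09358.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
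- A. D. Wyner (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.
- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
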